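# Battery Sizing in Resource-Constrained Goal POMDPs with Coarse Gauges

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider consumption POMDPs in which the agent reads its battery from a gauge with $k$ bars. We ask for which capacities $c$ the agent can reach a goal almost surely without exhausting the battery. With exact readings, these capacities form an upward closed set. For every fixed $k\ge1$, we determine precisely which sets occur. If the agent recognizes reload states, they are the sets decidable in alternating time $O(c)$. In general, they are the sets decidable in deterministic time $2^{O(c)}$. For example, some mission is feasible exactly when the capacity is prime.

It follows that the existence of a suitable capacity is undecidable, and that shields may need $2^{\Omega(c)}$ states. For a capacity given in binary, feasibility is EXPSPACE-complete and 2EXPTIME-complete in the two settings, already for a fixed model. When the model is part of the input, the same completeness results hold for sensors with bounded additive noise.

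## 1 Introduction

Consumption partially observable Markov decision processes (CoPOMDPs) describe agents that act under uncertainty while draining a battery, which they can refill in designated reload states. Ajdarów, Brlej, and Novotný (2023) showed how to compute *exact shields* for such agents. An exact shield forbids just those actions after which the goal can no longer be reached safely and almost surely. Their algorithm is exponential in the number of states and polynomial in the bit-size of the capacity.

**Gauges and Spectra.** A battery is often read through a gauge with a fixed number $k$ of bars. A percentage display has $k=100$, and an "empty" lamp has $k=1$. Suppose that the mission and the gauge are fixed, and that a designer has to choose the battery. We call the set of capacities that make the mission feasible its *spectrum*. Which sets are spectra? In particular, is a larger battery always at least as good?

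**Limitations of Previous Work.** Ajdarów, Brlej, and Novotný let the agent observe its resource level exactly. For a sensor of bounded error, they suggest passing a conservative estimate to the agent. However, a reading does more than warn of exhaustion. Consumption depends on the hidden state, so the reading is also evidence about that state. The effect of coarsening this evidence seems not to have been studied.

**Our Contribution.** We characterize spectra for every $k$ (Theorem 1). With capacities written in unary, the spectra of models with recognizable reloads are exactly the sets in alternating linear *time*. The spectra of arbitrary models are exactly the sets in alternating linear *space*. Theorem 2 derives the following comparison, in which $c$ is encoded in binary for the complexity bounds.

| | Exact level | $k$ bars, visible reloads | $k$ bars, any reloads |
|---|---|---|---|
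| Feasible capacities | upward closed | alternating time $O(c)$ | time $2^{O(c)}$ |
| Feasibility | in EXPTIME | EXPSPACE-complete | 2EXPTIME-complete |
| Feasibility, hardest fixed model | in P | EXPSPACE-complete | 2EXPTIME-complete |
| Shield states, hardest fixed model | $O(c)$ | $2^{\Omega(c)}$ | $2^{\Omega(c)}$ |

Nonemptiness of the spectrum is undecidable, even without reload states. The complexity bounds do not depend on sharp boundaries between bars: Theorem 3 proves them for a sensor with uniform additive noise.

**Outline of Techniques.** While the gauge shows a full battery, the agent cannot separate hidden runs that have consumed different amounts. We use the set of these amounts as a memory. Small gadgets force a safe agent to keep certain such sets disjoint, and disjointness suffices to audit an alternating computation with only linear overhead. For the converse, we cut runs at reloads and evaluate each piece as a game of linear length.

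**Related Work.** Qualitative planning in consumption MDPs is polynomial (Blahoudek et al. 2020), and their minimal capacity can be found by binary search (Cubuktepe, Blahoudek, and Topcu 2021). For energy POMDPs with observable levels, feasibility is EXPTIME-complete (Brázdil et al. 2016). In countdown games, the winning initial values form an ultimately periodic set whose nonemptiness is EXPSPACE-complete (Jančar, Osička, and Sawa 2020).

The closest undecidability result concerns partially observable energy games. There, the existence of a sufficient initial credit is undecidable (Degorre et al. 2010), and the problem for a given credit is Ackermann-complete (Pérez 2017). These results use levels that can grow without bound, and the sufficient credits are upward closed. In our undecidability proof, the level never grows.

We borrow several ideas. Checking an alternating computation secretly is due to Reif (1984); see Rintanen (2004) for doubly exponential hardness in succinct planning domains. Listing the transitions of a machine and auditing its memory accesses is in the spirit of Paul, Prauß, and Reischuk (1980). Storing a word in the possible values of a single clock is familiar from timed automata; see Ouaknine and Worrell (2004), and Quaas (2014) for a parametric setting. The form of Theorem 1 follows the characterization of first-order spectra by Jones and Selman (1974).

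## 2 Preliminaries

**Definition 1.** A *CoPOMDP* is a tuple $\mathcal C=(S,A,\delta,Z,O,C,R,\lambda_0,G)$. Here $S$, $A$, $Z$ are finite sets of states, actions, and observations, $\delta(s,a)$ is a distribution over successor states, and $O\colon S\to Z$ is the observation function. Further, $C\colon S\times A\to\mathbb N$ gives the consumption, $R\subseteq S$ the reload states, $\lambda_0$ the initial distribution, and $G\subseteq S$ the goal states.

Random observations can be modeled by storing them in the state. We keep the capacity $c$ outside the tuple because we will vary it.

**Dynamics.** Let $S_t$, $A_t$, $L_t$ be the state, action, and resource level at time $t$. We have $L_0=c$. The next level is $c-C(S_t,A_t)$ if $S_t\in R$, and $L_t-C(S_t,A_t)$ otherwise. If this number is negative, the level becomes $\bot$ and remains so. We call $c-L_t$ the *deficit*.

**Assumptions.** Goal states are absorbing, consume nothing, and share no observation with other states. Every cycle of non-goal states has positive consumption. The model has *visible reloads* if no reload state shares its observation with a non-reload state. Ajdarów, Brlej, and Novotný make all these assumptions. We assume visible reloads only where stated.

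**Sensors and Policies.** For $c\ge k$, the *$k$-bar gauge* reports level $\ell$ as $\lceil k\ell/c\rceil$. The *$\varepsilon$-noisy sensor* reports a fresh uniform sample from $\{\ell-\varepsilon,\dots,\ell+\varepsilon\}$. Both report $\bot$ as $\bot$. We use the gauge unless stated otherwise.

A *history* lists the observations, readings, and actions so far. A *policy* maps histories to distributions over actions, and it may depend on $c$. It is *safe* if $\bot$ occurs with probability 0. The model is *feasible* if some safe policy reaches $G$ with probability 1.

**Complexity Classes.** A set $X\subseteq\mathbb N$ is in $\mathsf{ALIN}$ if a multitape alternating Turing machine decides $\{1^n:n\in X\}$ in time $O(n)$. It is in $\mathsf E$ if a deterministic machine decides this language in time $2^{O(n)}$. By Chandra, Kozen, and Stockmeyer (1981), the latter is equivalent to alternating space $O(n)$, and EXPSPACE equals alternating exponential time.

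## 3 Spectra of CoPOMDPs

**Definition 2.** The *spectrum* $\mathrm{Spec}_k(\mathcal C)$ is the set of all $c\ge k$ for which $\mathcal C$ is feasible with capacity $c$ and the $k$-bar gauge.

With exact readings, an agent with capacity $c+d$ can imitate one with capacity $c$ by subtracting $d$ from every reading. A gauge does not allow this.

**Example 1.** Let $k=1$. A secret bit $b$ is drawn, and the first step consumes $b$. The agent may then repeatedly wait, consuming 2 each time, or guess $b$ for free. It reaches the goal only if its single guess is correct.

If $c$ is odd, waiting brings the two possible levels to 1 and 0, which the gauge separates. If $c$ is even, they come to 2 and 1, and both guessing and waiting are unsafe. The spectrum is the set of odd numbers.

Our main result describes all spectra. Proofs are in the appendix.

**Theorem 1.** *Let $k\ge1$ and $X\subseteq\{k,k+1,\dots\}$.*

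1. *$X=\mathrm{Spec}_k(\mathcal C)$ for some $\mathcal C$ with visible reloads if and only if $X\in\mathsf{ALIN}$.*
2. *$X=\mathrm{Spec}_k(\mathcal C)$ for some $\mathcal C$ if and only if $X\in\mathsf E$.*

*In both cases, all consumptions can be taken from $\{0,1\}$. In the first case, we can take $R=\emptyset$.*

For instance, the primes that are at least $k$ form a spectrum, since binary conversion and trial division take time $O(c)$. The "only if" directions follow from the next lemma.

**Lemma 1.** *Every spectrum is in $\mathsf E$, and it is in $\mathsf{ALIN}$ if reloads are visible. Given $\mathcal C$, $c$, and either $k$ or $\varepsilon$, with numbers in binary, feasibility is in 2EXPTIME. It is in EXPSPACE if reloads are visible.*

## 4 Realizing a Given Spectrum

In our constructions, a state has a public part, which is its observation, and a secret part. Random choices are uniform, and steps consume nothing unless stated otherwise. Where no choice is described, the only permitted action is *go*. Actions that are not permitted lead to a sink *fail*, which consumes 1 in every step. We call $w=\lceil c/k\rceil$ the *width*. The gauge reads $k$ exactly when the deficit is below $w$.

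**Tolls.** Our first gadget makes the agent prove that its gauge is still full. The *plain toll* runs in rounds. Each round draws a secret bit $b$ and takes two steps, consuming $b$ and $1-b$. The agent then passes or names a bit. A wrong answer leads to *fail*, and the $k$-th correct answer leads to the goal. The *strict toll* also forbids passing in the first round.

**Lemma 2.** *A safe policy never enters the plain toll with deficit at least $w$, nor the strict toll with deficit other than $w-1$. For each toll, one policy safely reaches the goal from all remaining entry deficits. Moreover, every ultimately periodic subset of $\{k,k+1,\dots\}$ is the spectrum of a reload-free model with consumptions in $\{0,1\}$.*

### 4.1 Metered Games

An *arena* is a finite directed graph with an initial vertex and a target that has no outgoing edges. Edges are labeled by letters, with distinct labels on edges leaving the same vertex. Every non-target vertex belongs to the agent or to the environment, and environment vertices have at least one outgoing edge. We identify a play with the word it spells.

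Fix an integer $M\ge2$. A *meter* is a nondeterministic finite automaton with transition weights in $\{0,\dots,M\}$, in which no run takes a zero weight after a positive one. It is *positive* if it has no zero weights. For a meter $P$, let $P(u)$ be the set of total weights of its accepting runs on $u$.

**Definition 3.** A *metered game* consists of an arena, the number $M$, and finitely many tests. At width $w$, a word $u$ passes

- an *upper test* $P$, all of whose states are accepting, if all elements of $P(u)$ are below $Mw$;
- a *lower test* $P$ if all elements of $P(u)$ are at least $M(w-1)$;
- a *clash test* $(P,Q)$ if $P(u)\cap Q(u)=\emptyset$.

One upper test, the *clock*, must have exactly one run on every finite play $u$. Its weight must be at least every element of $Q(u)$, for every clash test $(P,Q)$.

A strategy of the agent *survives* if it is never stuck and all nonempty prefixes of its plays pass all tests. It *wins* if, in addition, all its plays reach the target.

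**From Games to CoPOMDPs.** Given a metered game $\Gamma$, the model $\mathcal C_\Gamma$ first secretly selects one meter of one test. It then simulates a run of this meter. It secretly stores the meter's state and $r=x\bmod M$, where $x$ is the weight so far. The vertex, the last letter, and the stage are public. Each letter is processed in four stages of one step each.

1. At the target, the model moves to the goal. Elsewhere, a letter is chosen, by the agent at its own vertices and at random at the others. A transition of the meter on this letter is drawn secretly. If there is none, the model moves to the goal. Let $y$ be the weight of the transition.
2. If $y>0$, the step consumes $\lfloor(r+y)/M\rfloor\in\{0,1\}$ and updates $r$. If $y=0$, it consumes 1.
3. The current state is a reload if and only if $y=0$. If the meter belongs to an upper test, the model enters the plain toll with probability $1/2$.
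4. The agent plays *quit* or *go*. Quitting leads to *fail* if the meter belongs to an upper test, and to the goal otherwise. After *go*, if the meter is in an accepting state, then with probability $1/2$ a lower test enters the strict toll and a clash test enters the quiz. In all other cases, the model returns to Stage 1.

The *quiz* makes the test $(P,Q)$ and the residue $r$ public. The agent may repeatedly wait, consuming 1 each time, or name $P$ or $Q$. Naming the selected meter leads to the goal, and naming the other leads to *fail*.

Intuitively, a full gauge hides every run of weight below $Mw$, so the agent has to satisfy all tests at once. A heavier run makes a bar disappear, and the agent then quits.

**Lemma 3.** *The model $\mathcal C_\Gamma$ satisfies our assumptions, and it has no reloads if all meters are positive. Let $c>k$.*

1. *If the agent wins $\Gamma$ at width $w$, then $c\in\mathrm{Spec}_k(\mathcal C_\Gamma)$.*
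2. *If $\mathcal C_\Gamma$ has a safe policy at capacity $c$, then the agent can survive at width $w$.*

### 4.2 Auditing Alternating Computations

**Stack Machines.** An *alternating stack machine* has several stacks, existential and universal states, and one accepting state without outgoing transitions. Each transition performs $\mathit{skip}$, $\mathit{push}_i(\gamma)$, or $\mathit{pop}_i(\gamma)$. A pop is *legal* if $\gamma$ is on top of stack $i$, and other transitions are always legal. An existential configuration without legal transitions rejects. Universal states have at least one transition, and all their transitions are skips. Every pop leads to a universal state of its own.

A computation starts with empty stacks and a *prologue*. The prologue consists of a skip called *begin*, pushes of bottom markers, $n$ repetitions of a loop *tick* that pushes a symbol on the first stack, and a skip called *start*. Its states are existential and are not used afterwards. The number $n$ is the input. We require all computations on every input to be finite.

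The machine is *$K$-fast* if its computations on input $n$, including the prologue, have at most $K(n+1)$ transitions. It is *$K$-fresh* if the prologue has at most $K$ transitions besides ticks, and every segment from a push to its matching pop has at most $K(n+1)$ transitions. Every $K$-fast machine is $K$-fresh.

**Lemma 4.** *Every set in $\mathsf{ALIN}$ is accepted by a $K$-fast machine for some $K$. Every set in $\mathsf E$ is accepted by a $K$-fresh machine for some $K$.*

**The Replay Game.** Given a $K$-fresh machine, put $M=5K+9$. The arena is the transition graph of the machine, with each transition as its own letter. The agent owns the existential states, and the accepting state is the target.

After a transition performing $\mathit{pop}_i(\gamma)$, the environment may also play a *challenge* $?_i$. The agent then plays barred letters $\bar\sigma$, for arbitrary transitions $\sigma\ne\mathit{begin}$. Immediately after a barred $\mathit{push}_i(\gamma)$, it may play $!$ and move to the target. A completed challenged play thus has the form
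$$\tau_1\cdots\tau_m\;?_i\;\bar\sigma_1\cdots\bar\sigma_j\;!\,.$$
The following tests force the agent to replay the computation backwards, up to the matching push.

- *Input.* A deterministic meter reads the prologue and has no further transitions. It gives weight $M$ to each tick and weight 1 to other letters. We use it as an upper test and, with only its last state accepting, as a lower test.
- *Clock.* It gives weight 0 before the challenge, and weight 3 to every letter from the challenge on.
- *Copy.* There is a clash test $(P_\tau,Q_\tau)$ for each transition $\tau$. The meter $P_\tau$ gives weight 0 until it picks an unbarred occurrence of $\tau$. It gives weight 1 to this and all later letters, and it accepts once it has picked. The meter $Q_\tau$ gives weight 0 before the challenge, 1 to the challenge, and 2 to each barred letter. It accepts if the last letter is barred and differs from $\bar\tau$.
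- *Match.* This is a clash test $(P,Q)$. Both meters give weight 0 before the challenge and weight 1 to $?_i$ and $!$. Both accept only after $!$. On $\bar\sigma_l$, the meter $Q$ has weight 2 and $P$ has weight $2+\eta_l$, with $\eta$ chosen as follows.

Let $\chi_l\in\{-1,0,1\}$ be the effect of $\sigma_l$ on the height of stack $i$. The meter $P$ nondeterministically obtains $\eta$ from $\chi$ in one of two ways:

- (α) it keeps a nonempty proper prefix and replaces the rest by zeros;
- (β) it replaces a nonempty set of entries equal to $-1$ by zeros.

If the machine is $K$-fast, we add 1 to every weight of the clock, copy, and match meters. All meters then become positive.

**Lemma 5.** *If the machine accepts $w-1$, the agent wins the replay game at width $w$. Every surviving strategy plays exactly $w-1$ ticks and only legal pops. If one exists, the machine accepts $w-1$.*

## 5 Sizing and Shielding with Inexact Sensors

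A *finite-state shield* is a deterministic automaton that reads the history and enables a nonempty set of actions in each state. It is *safe* if every policy using only enabled actions is safe. With exact levels, the shield of Ajdarów, Brlej, and Novotný needs to remember only a set of states and a level. For a feasible model, this takes $O(2^{|S|}c)$ states.

**Theorem 2.** *Fix $k\ge1$.*

1. *With $c$ in binary, feasibility is EXPSPACE-complete for visible reloads and 2EXPTIME-complete in general. Each lower bound holds for one fixed model.*
2. *Nonemptiness of $\mathrm{Spec}_k(\mathcal C)$ is undecidable, even for reload-free models whose spectrum is promised to be upward closed.*
3. *Some fixed reload-free model is feasible for all $c>k$, but every safe finite-state shield for it has at least $2^{\lceil c/k\rceil-1}$ states.*

**Noisy Sensors.** With a fixed additive error $\varepsilon$, a larger battery never hurts, because readings can again be shifted. Nevertheless, feasibility remains equally hard.

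**Theorem 3.** *With the $\varepsilon$-noisy sensor and input $(\mathcal C,c,\varepsilon)$ in binary, feasibility is EXPSPACE-complete for visible reloads and 2EXPTIME-complete in general.*

Hence no exponential-time method, whether or not it uses conservative estimates, decides feasibility for sensors of bounded error. For visible reloads, the same holds unless EXPTIME equals EXPSPACE.

## 6 Conclusion

We determined which sets of battery capacities can make a CoPOMDP feasible when the battery is read through a gauge. Apart from the restriction $c\ge k$, the answer does not depend on the number of bars. Visibility of reloads makes the difference between alternating linear time and alternating linear space. Our constructions rely on exhaustion having probability exactly zero, and it would be interesting to describe spectra when a small risk is allowed.

# Technical Appendix

## A Proof of Lemma 1

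**Arbitrary Reloads.** Store the level in the state, make the reading part of the observation, and send exhaustion to a non-goal sink. Feasibility becomes almost-sure reachability in a POMDP with $N=|S|(c+1)+1$ states. This is decidable in time $2^{O(N)}$ times a polynomial in the size of the POMDP (Baier, Bertrand, and Größer 2008; Chatterjee, Doyen, and Henzinger 2010). Both general bounds follow.

**Visible Reloads.** A *cell* is a nonempty set of states with a common observation. A *phase* from a cell $B$ is a possible run, including its readings, that starts in $B$ with level $c$. It stops at the first time $t\ge1$ with $S_t\in R\cup G$ or $L_t=\bot$. The agent can recognize this moment.

Any $|S|$ consecutive steps among non-goal states contain a cycle, so a phase has at most $T=|S|(c+1)$ steps. We omit the initial reading from its history. Since a reload erases the previous level, a safe run splits into phases until it reaches the goal.

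Let $\mathrm{End}(B,h)$ be the set of last states of phases from $B$ with history $h$. A *plan* is a deterministic policy for one phase. For a family $\mathcal U$ of cells, a plan for $B$ is *$\mathcal U$-safe* if every phase following it avoids $\bot$ and satisfies $\mathrm{End}(B,h)\in\mathcal U$.

Form a graph on the pairs $(B,s)$ with $s\in B\in\mathcal U$. There is an edge $(B,s)\to(B',s')$ if some phase following a $\mathcal U$-safe plan for $B$ leads from $s$ to $s'$ and has $\mathrm{End}(B,h)=B'$. Call $\mathcal U$ *good* if it contains every nonempty set $\mathrm{supp}(\lambda_0)\cap O^{-1}(z)$ and every vertex has a path to a vertex whose state is a goal.

*Claim. The model is feasible if and only if a good family exists.*

Suppose that $\mathcal U$ is good. The agent updates its cell by $\mathrm{End}$ after each phase. During a phase, it chooses uniformly among the actions prescribed by $\mathcal U$-safe plans that agree with the phase so far. The phases of positive probability are then exactly those following some $\mathcal U$-safe plan, so the policy is safe. From the start of any phase, the goal is reached within $|S|2^{|S|}$ phases with probability bounded away from zero. It is therefore reached almost surely.

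Conversely, let $\pi$ witness feasibility. Consider the histories of positive probability that have length zero or end a phase. For each, take the set of states possible after it, and let $\mathcal U$ consist of these sets. If $s\in B$ is possible after such a history, then some finite continuation from $s$ to the goal has positive probability.

Cut this continuation into phases. For each phase, define a plan that repeats its actions along its history and elsewhere picks any action to which $\pi$ gives positive probability. All outcomes of this plan have positive probability under $\pi$, so the plan is $\mathcal U$-safe. The continuation thus gives a path in the graph. This proves the claim.

An alternating machine guesses $\mathcal U$ and checks that it contains the initial cells. It universally selects a vertex, guesses a simple path to a goal vertex, and universally selects an edge $(B,s)\to(B',s')$ of the path. It verifies the edge in two steps.

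1. It guesses a phase $\rho$ from $s$ to $s'$, with history $h_\rho$, and checks that $\mathrm{End}(B,h_\rho)=B'$.
2. It builds a history $h$, choosing actions existentially, and observations and readings universally. While $h$ is a prefix of $h_\rho$, the action must be that of $\rho$. It stops when $h$ signals the end of a phase or has $T$ steps. It accepts if $\mathrm{End}(B,h)$ is empty, or if $h$ avoids $\bot$ and $\mathrm{End}(B,h)\in\mathcal U$.

Winning strategies in the second step are precisely the $\mathcal U$-safe plans that agree with $\rho$. To evaluate $\mathrm{End}$, the machine guesses its value and branches over all states. It verifies membership by choosing a candidate phase existentially, and non-membership by choosing one universally.

For either sensor, the time is polynomial in $2^{|S|}$, $c$, and the input length. This gives the EXPSPACE bound.

If $\mathcal C$ and $k$ are fixed, each branch handles a constant number of sequences of length $O(c)$ over a fixed alphabet. To check readings, prepare a tape whose cell $\ell$ contains $\lceil k\ell/c\rceil$. It is filled by moving the input head $kc$ steps back and forth, counting traversals and writing one cell every $k$ steps. With the level stored as the head position on this tape, a candidate phase is checked in one pass. The total time is $O(c)$. ∎

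## B Proof of Lemma 2

As the deficit grows, the reading falls exactly at the deficits $d_j=\lceil jc/k\rceil$, for $1\le j\le k$. These are distinct because $c\ge k$, and we have $d_1=w$ and $d_k=c$.

Consider a round starting at deficit $d<c$. If $d+1$ is some $d_j$, then the step in which the reading falls reveals $b$. Otherwise, both values of $b$ give the same history, and a safe policy must pass. Staying in the toll forever exhausts the battery. Hence a safe policy needs all $k$ falls to occur inside the toll, so the entry deficit must be below $w$. The strict toll also needs a fall in the first round, which forces the entry deficit $w-1$.

For these entry deficits, the agent answers exactly when it has seen a fall in the round. Its last answer is given at level 0 and costs nothing.

Finally, start the plain toll with deficit 0. Under a safe policy, the $k$-th correct answer comes after exactly $c$ rounds. Let a finite automaton for the ultimately periodic set count the rounds. If it rejects, redirect the last answer to *fail*. ∎

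## C Proof of Lemma 3

Every cycle in a toll, in the quiz, or at *fail* consumes something. A cycle through the four stages either uses a zero weight, which consumes 1, or adds a positive multiple of $M$ to $x$, which also causes consumption. Reloads arise only from zero weights.

At Stages 1 and 4, and on entering a toll or the quiz, the deficit equals $\lfloor x/M\rfloor$. Indeed, a zero weight occurs only while $x=0$, and Stage 3 then restores the consumed unit. Since $c>k$, we have $w\ge2$, so this unit does not change the reading. Thus all readings so far equal $k$ exactly when $x<Mw$.

**Part 1.** The agent follows a winning strategy and quits at Stage 4 exactly when the reading is below $k$. The deficit in the four stages is then at most $w\le c$. When the agent quits, we have $x\ge Mw$. The meter therefore does not belong to an upper test, and quitting succeeds.

The plain toll is entered with $x<Mw$. The strict toll is entered with $M(w-1)\le x<Mw$. Lemma 2 handles both.

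The quiz is entered with some deficit $d<w$. The agent waits until the reading falls, which takes $w-d$ steps. It thereby learns $d$, and hence $x=Md+r$. For the current play $u$, this number lies in exactly one of $P(u)$ and $Q(u)$, and the agent names that meter. Since all plays of the strategy reach the target, the goal is always reached.

**Part 2.** Let $\pi$ be safe. For a finite play $u$, let $h_u$ be the *quiet history* of $u$. This is the history that processes $u$, stays in the four stages, ends at Stage 1, and has all readings equal to $k$. Call $u$ a *$\pi$-play* if $h_u$ has positive probability. In that case, every run of every meter on $u$ with weight below $Mw$ occurs together with $h_u$ with positive probability.

The empty word is a $\pi$-play. Let $u$ be a $\pi$-play that is empty or passes all tests and that does not end at the target. Let $a$ be any letter available at an environment vertex, or any letter in the support of $\pi(h_u)$ at an agent vertex. In the latter case, safety ensures that $\pi$ chooses only available letters. We show that $ua$ is a $\pi$-play and passes all tests.

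*Upper tests.* A run on $ua$ extends a run on $u$ of weight below $Mw$. Stages 2 and 3 permit only *go*, so this run enters the plain toll with positive probability. By Lemma 2, its weight is below $Mw$.

In particular, the clock is a possible meter at Stage 4 when all readings have been $k$. Therefore $\pi$ does not quit there, and $ua$ is a $\pi$-play.

*Lower tests.* An accepting run of weight below $M(w-1)$ would enter the strict toll with deficit below $w-1$. Lemma 2 excludes this.

*Clash tests.* Suppose that $x\in P(ua)\cap Q(ua)$. The clock's weight is at least $x$, so $x<Mw$. Both runs can then enter the quiz with the same history and the same deficit. Their observations and readings agree from then on. Any answer is wrong for one of them, and waiting forever exhausts the battery. This contradicts safety.

By induction, every strategy that stays within the $\pi$-plays survives, and such a strategy exists. ∎

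## D Proof of Lemma 4

Represent each tape of an alternating Turing machine by two stacks. To simulate a step, pop the scanned symbols into the finite control, branch using skips, and update the stacks. This takes a constant number of transitions, so linear time yields a fast machine.

For a set in $\mathsf E$, take an alternating linear-space machine. Add a step counter of linear length so that all computations halt. Before each simulated step, move the entire contents of each stack, including its bottom marker, to a spare stack and back. A newly pushed marker delimits the contents of the spare stack.

The prologue and each such refresh take $O(n+1)$ transitions. Every symbol is popped by the end of the next refresh, if there is one. The machine is therefore fresh. ∎

## E Proof of Lemma 5

The clock dominates each $Q$-meter letter by letter, as Definition 3 requires. Adding 1 to all weights shifts both sides of a clash test by the length of the word. We may therefore ignore this shift when analyzing clashes.

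**Input.** A prologue with $n$ ticks has weight $Mn+e$, where $0<e\le K<M$. The upper test passes exactly when $n\le w-1$, and it also excludes ticking forever. The lower test passes exactly when $n\ge w-1$.

**Copy.** Let $u=\tau_1\cdots\tau_m\,?_i\,\bar\sigma_1\cdots\bar\sigma_l$ with $1\le l\le m$. Then
$$P_\tau(u)=\{m-p+l+2:\tau_p=\tau\}.$$
The set $Q_\tau(u)$ equals $\{2l+1\}$ if $\sigma_l\ne\tau$, and it is empty otherwise. The two weights agree exactly when $p=m+1-l$. Hence $u$ passes all copy tests if and only if $\sigma_l=\tau_{m+1-l}$.

Since $\tau_1=\mathit{begin}$ cannot be replayed, a replay that passes these tests is faithful and has fewer than $m$ letters.

**Match.** Consider a completed faithful replay, and put $H_l=\chi_1+\dots+\chi_l$. Option (α) produces a clash exactly when $H_l=0$ for some $l<j$. Option (β) produces all sums from $H_j+1$ to the number of entries equal to $+1$. It therefore produces a clash exactly when $H_j<0$.

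We have $H_1=-1$, and $H$ changes by at most 1 in each step. So the test passes if and only if $j$ is the first index with $H_j=0$.

Suppose that $\tau_1\cdots\tau_{m-1}$ is legal and leaves stack $i$ with height $a$. Just before $\tau_{m+1-l}$, its height was $a-1-H_l$. If $a=0$, then $H$ has no zero. If $a>0$, the first zero marks the last moment at which the height was $a-1$. The transition taken then pushed the present top symbol.

The arena permits $!$ only after a barred $\mathit{push}_i(\gamma)$. Consequently, the agent can complete the replay while passing the copy and match tests if and only if the challenged pop is legal.

**Acceptance Implies Winning.** The agent plays $w-1$ ticks, follows an accepting strategy of the machine, and answers a challenge faithfully. By freshness, $j\le Kw$, so the clock's weight is at most $3(Kw+2)<Mw$. In the positive version, plays have length at most $2Kw+2$, and the clock's weight is at most $5Kw+8<Mw$. All tests pass, and all plays reach the target.

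**Survival Implies Acceptance.** A surviving strategy plays $w-1$ ticks. It plays no illegal pop, since the environment could challenge the first one. Its unchallenged plays are therefore computations on input $w-1$. They are finite, and because the agent is never stuck, they end in the accepting state. ∎

## F Proof of Theorem 1

Lemma 1 gives necessity. For sufficiency, note first that spectra are closed under finite unions and intersections. In an initial step without consumption, a component is selected publicly, by the agent for a union and at random for an intersection. This adds no reloads.

For $0\le r<k$, let $X_r=\{n:k(n+1)-r\in X\}$. This set belongs to the same class as $X$. By Lemmas 3–5, there is a model $\mathcal C_r$ such that, for all $c>k$,
$$c\in\mathrm{Spec}_k(\mathcal C_r)\iff\lceil c/k\rceil-1\in X_r.$$
Its consumptions lie in $\{0,1\}$, and it can be taken reload-free if $X\in\mathsf{ALIN}$.

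If $c\equiv-r\pmod k$, then $c=k\lceil c/k\rceil-r$. Hence
$$X=(X\cap\{k\})\;\cup\;\bigcup_{r=0}^{k-1}\Big(\mathrm{Spec}_k(\mathcal C_r)\cap\{c>k: c\equiv-r \ (\mathrm{mod}\ k)\}\Big).$$
The auxiliary sets are ultimately periodic, so Lemma 2 completes the proof. ∎

## G Proof of Theorem 2

**Part 1.** The upper bounds are in Lemma 1. Let $L\subseteq\{0,1\}^*$ be EXPSPACE-complete, and let it be decided in alternating time $2^{p(|x|)}$ for a polynomial $p$. Let $c(x)$ be the number with binary expansion $1x10^{p(|x|)+k}$, and put $X=\{c(x):x\in L\}$.

Given $1^c$, we can convert $c$ to binary, check its form, recover $x$, and run the machine in total time $O(c)$. Thus $X\in\mathsf{ALIN}$. By Theorem 1, $X$ is the spectrum of a fixed reload-free model, and $x\mapsto c(x)$ is a polynomial reduction.

If $L$ is 2EXPTIME-complete and decided in time $2^{2^{p(|x|)}}$, the same set $X$ lies in $\mathsf E$. The second part of Theorem 1 then applies.

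**Part 2.** Given a deterministic Turing machine, let $X$ consist of all $c\ge k$ such that it halts on empty input within $c$ steps. This set is upward closed, and it is nonempty exactly when the machine halts. Using the input as a countdown, we can compute fast machines for the sets $X_r$, together with their constants $K$. All remaining constructions in the proof of Theorem 1 are effective.

**Part 3.** Consider the following fast machine. For each input symbol, it universally chooses a bit and pushes it on a second stack. It then pops all these bits and accepts. After the prologue, exactly one transition is legal in each reachable existential configuration. By Lemmas 3 and 5, the model of its replay game is feasible for all $c>k$.

Given a safe shield, let $\pi$ choose uniformly among the enabled actions. By Appendix C, every $\pi$-play is consistent with a surviving strategy. By Lemma 5, every unchallenged $\pi$-play is thus a prefix of a legal computation on input $w-1$.

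It follows that, for each $\beta\in\{0,1\}^{w-1}$, the computation prefix $u_\beta$ that has pushed $\beta$ and is about to pop it is a $\pi$-play. Its unique maximal unchallenged extension among $\pi$-plays pops the reverse of $\beta$.

All the words $u_\beta$ end at the same vertex. By Appendix C, their extensions among $\pi$-plays are determined by the actions enabled along quiet histories. These depend only on the state of the shield after $h_{u_\beta}$. Distinct words $\beta$ therefore give distinct states. ∎

## H Proof of Theorem 3

The upper bounds are in Lemma 1. For hardness, take $L$ and $p$ as in Appendix G. Given $x$, build a machine that has $x$ and $p(|x|)$ hard-wired. It rejects inputs $n<2^{p(|x|)}$, and on larger inputs it decides whether $x\in L$.

The construction of Lemma 4 makes this machine $K$-fast in the EXPSPACE case and $K$-fresh in the 2EXPTIME case. Both its size and $K$ are polynomial in $|x|$. Put
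$$\varepsilon=2^{p(|x|)},\qquad w=2\varepsilon+1,\qquad c=8\varepsilon+1.$$

Take the replay game at this width and delete its only lower test. If $x\in L$, the agent still wins. If the agent survives, Appendix E shows that the machine accepts some $n\le w-1$, so $x\in L$.

Modify $\mathcal C_\Gamma$ in two ways.

- Replace the plain toll by a single step to the goal that consumes $c-2\varepsilon$. This step is safe exactly when the deficit is below $w$.
- Replace waiting in the quiz by two forced steps. They consume $(2\varepsilon,0)$ if the meter is $P$, and $(0,4\varepsilon)$ if it is $Q$. The agent must then answer.

The model has polynomial size, and it is reload-free in the EXPSPACE case.

**Safety Implies Survival.** The reading $c-\varepsilon$ is possible exactly when the deficit is below $w$. Use it in place of the reading $k$ in quiet histories. Part 2 of Appendix C then carries over, with the new toll in place of Lemma 2, and only the quiz needs a new argument.

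If runs of $P$ and $Q$ enter the quiz with equal deficits, their levels differ by exactly $2\varepsilon$ after each forced step. They can therefore produce the same readings, and no answer is safe for both.

**Winning Implies Feasibility.** The agent follows a winning strategy and quits at Stage 4 exactly when the reading is below $c-3\varepsilon$. Such a reading implies a deficit of at least $w$. The meter then does not belong to an upper test, so quitting succeeds. The modified toll is entered only with deficit below $w$.

If the agent does not quit, the deficit is at most $4\varepsilon$. It therefore never exceeds $4\varepsilon+1$ in the four stages, or $8\varepsilon$ in the quiz.

Finally, consider accepting runs of $P$ and $Q$ on the same play that enter the quiz with the same residue. Since the clash test passes, their deficits $d$ and $d'$ differ. After the two forced steps, the differences are $d-d'+2\varepsilon$ and $d-d'-2\varepsilon$, respectively. One of these exceeds $2\varepsilon$ in absolute value, so no history is compatible with both runs. The history thus identifies the meter, and the agent answers correctly. ∎
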